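# The Price of a Shared Tokenizer: Minimax Likelihood Rates for Deep–Shallow Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

STARFlow splits a normalizing flow into one deep block, which acts as a Gaussian language model, and a few shallow blocks, which act as an invertible tokenizer. Only the deep block sees the condition. We determine the worst-case likelihood cost of this design up to absolute constants, for $D\ge2$ scalar tokens and networks of unrestricted size. Write $\psi(t)=\min(t,t^2)$. (1) For $K\ge4$ conditional densities with finite entropy and second moment, the minimax KL divergence is $\Theta(\psi(\log K/D))$. Five affine blocks attain this rate, and no invertible tokenizer beats it. (2) For latents of norm at most $B\sqrt D$ with added Gaussian noise of scale $\sigma_L\le B$, one data-independent tokenizer serves every data distribution with loss $O(\log(1+B/\sigma_L))$, which is optimal. This is the loss on the whole sequence, and it does not grow with $D$. (3) Gaussian mixture heads of any fixed size do not improve this order once the noise is sufficiently small.

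## 1 Introduction

Autoregressive generation in continuous space has followed two routes. One strengthens the next-token distribution, using a Gaussian mixture (Tschannen et al., 2024) or a small diffusion model (Li et al., 2024). The other keeps a single Gaussian head and changes the tokens. STARFlow (Gu et al., 2025), which builds on TARFlow (Zhai et al., 2024), takes the second route. Five shallow flow blocks transform a noisy image latent, and one deep block models the result with a Gaussian at each position.

Gu et al. report that they lose no performance by giving the class or caption to the deep block alone. This lets the deep block be an ordinary language model, and later systems keep the design (Shen et al., 2026; Grenioux et al., 2026). Universality theorems do not explain the observation, because they build a new flow for each target. Here a *single* bijection must make *all* the conditional laws look like Gaussian autoregressions. A bijection cannot change the likelihood ratios between these laws, so extra capacity need not help.

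In this paper, we find the minimax cost of sharing the tokenizer, for scalar tokens and with no restriction on network size. With four conditions the cost can already be positive, however many shallow blocks are used. With $K\ge4$ conditions and $D\ge2$ tokens, under mild moment and entropy assumptions, it has order $(\log K/D)^2$ while $\log K\le D$, and order $\log K/D$ afterwards.

The analysis also gives a role to the noise that STARFlow adds to its latents. If the clean latents are bounded, the tokenizer can be fixed before the data distribution or the set of prompts is known. The optimal loss on the entire sequence is then governed by the Gaussian channel capacity of *one coordinate*. It is independent of the resolution, and it diverges as the noise vanishes.

To our knowledge, these are the first bounds in either direction on the cost of conditioning only the deep block. They concern what the model can represent. We make no claim about training.

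## 2 Preliminaries

### 2.1 Autoregressive Flows and the Deep–Shallow Design

An affine autoregressive block (Papamakarios et al., 2017) maps $x\in\mathbb R^D$ to the vector with entries $(x_d-\mu_d(x_{<d}))/\sigma_d(x_{<d})$, in the forward or the reversed order. Like Gu et al. in their analysis, we omit the channel dimension. A forward block on top of a standard Gaussian is a **Gaussian language model**:
$$q(u)=\prod_{d=1}^D\mathcal N\big(u_d;\mu_d(u_{<d}),\sigma_d^2(u_{<d})\big).$$
We allow any measurable $\mu_d$ and $\sigma_d>0$.

A **tokenizer** is a bimeasurable bijection $f$ of $\mathbb R^D$ that preserves null sets in both directions. Every stack of flow blocks is one. A deep–shallow model has one tokenizer $f$ and a Gaussian language model $q_c$ for each condition $c$. Its **loss** on the conditional density $p_c$ is the excess negative log-likelihood $\mathrm{KL}(f_\#p_c\|q_c)$, in nats per sequence.

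### 2.2 The Price of Sharing

Let $\mathrm{NG}(P)=\inf_q\mathrm{KL}(P\|q)$, over Gaussian language models $q$. If $P$ has a density and finite second moment, matching conditional means and variances is optimal, so
$$\mathrm{NG}(P)=\sum_{d}\mathbb E\,\mathrm{NG}\big(P(u_d\in\cdot\mid u_{<d})\big).\tag{1}$$
The **price** of a family $\mathcal P$ of densities is
$$\Delta(\mathcal P)=\inf_f\ \sup_{p\in\mathcal P}\mathrm{NG}(f_\#p).$$
Define $\Delta_5(\mathcal P)\ge\Delta(\mathcal P)$ in the same way for the STARFlow layout. That is, $f$ has five affine blocks, all six blocks alternate in order, and all shifts and log-scales are smooth and bounded.

Call $\mathcal P$ **regular** if it is compact in $L^1$ and its members lie below one function $\bar e$ with $\int\bar e\,(1+|x|^2+\log^+\bar e)<\infty$. A finite family with finite entropies and second moments is regular. The **radius** of $\mathcal P$ is
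$$R(\mathcal P)=\log\ \inf_{\pi}\ \sup_{p\in\mathcal P}\int p^2/\pi ,$$
where $\pi$ ranges over densities. Taking $\pi$ to be the average density gives $R\le\log|\mathcal P|$.

Throughout, $D\ge2$, $\psi(t)=\min(t,t^2)$, and $\gamma$ is the standard Gaussian density. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3 The Price of a Shared Tokenizer

We first treat finitely many conditions (§3.1), then all noisy latent distributions at once (§3.2), and finally other heads (§3.3).

### 3.1 Is It Enough to Condition the Deep Block?

> **Theorem 1.** (a) Every regular family satisfies $\Delta_5(\mathcal P)\lesssim\psi\big((1+R(\mathcal P))/D\big)$.
>
> (b) For every $K\ge4$ there is a list of at most $K$ bounded, compactly supported densities on $\mathbb R^D$ on which every deep–shallow model has average loss $\gtrsim\psi(\log K/D)$.
>
> Hence, over regular families with at most $K\ge4$ members, the worst-case values of $\Delta$ and $\Delta_5$ both have order
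> $$\min\left\{\frac{\log K}{D},\ \Big(\frac{\log K}{D}\Big)^2\right\}.$$

*Sketch of Proof.* For (a), we first let the tokenizer be random. It hides the data point in a list of about $e^R$ candidates and sends the true position through a random Gaussian code. Given the condition, the next token is a mixture of Gaussians weighted by the posterior on positions. The mixture is nearly Gaussian while the posterior is diffuse, and again once it has concentrated. Each condition pays only for the short passage between these two states, whenever that passage occurs. We then realize the random tokenizer by five deterministic blocks.

For (b), the conditions are uniform laws on pseudorandom sets of about $\log K$ different sizes. Posteriors on sets of very different sizes concentrate one after another, so a typical size gets only about $D/\log K$ tokens. A cumulant computation shows that concentrating within $m$ tokens costs $\gtrsim m^{-2}$. When $\log K\gg D$, one token must cross many sizes, and the cost is proportional to their number. Full proofs are in Appendices A–C. $\square$

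The cost comes entirely from sharing. A single regular density has $\Delta_5=0$ (Appendix C), so a model whose shallow blocks see the condition can reach arbitrarily small loss. The observation of Gu et al. therefore cannot hold exactly in general, but it holds asymptotically whenever $\log K=o(D)$.

### 3.2 One Tokenizer for All Noisy Latents

STARFlow adds Gaussian noise to the encoder output. Let $\mathcal S_D(B,\sigma_L)$ be the family of all laws $\nu*\mathcal N(0,\sigma_L^2I)$, where $\nu$ is any probability measure on the ball of radius $B\sqrt D$. For an encoder with outputs in this ball, the family contains the latent law of every dataset under every prompt. Write $s=B^2/\sigma_L^2$.

> **Theorem 2.** If $s\ge1/D$, then
> $$\Delta\big(\mathcal S_D(B,\sigma_L)\big)\asymp\Delta_5\big(\mathcal S_D(B,\sigma_L)\big)\asymp\psi\big(\log(1+s)\big).$$
> In particular, for $\sigma_L\le B$ the price has order $\log(1+B/\sigma_L)$ in every dimension $D\ge2$.

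*Proof.* See Appendix C. $\square$

This tokenizer depends only on $D$, $B$ and $\sigma_L$, but its size grows with $D$. Applying a small one to each patch removes that growth.

> **Corollary 3.** Let $m\ge2$ divide $D$, and let $s\ge1/m$. Consider all noisy latent laws whose clean latent has norm at most $B\sqrt m$ on each of the $D/m$ consecutive patches of length $m$. Among tokenizers acting separately on the patches, the minimax loss per coordinate has order $\psi(\log(1+s))/m$. This order is attained by repeating one five-block flow that depends on neither $D$ nor the data.

*Proof.* Given the earlier noisy patches, the next patch has a law in $\mathcal S_m(B,\sigma_L)$. Theorem 2 and (1) give the upper bound. For the lower bound, choose on each patch a law that is hard for that patch's tokenizer, and take the product. The losses add. $\square$

Thus, for any target accuracy per coordinate, the shallow stack can be local, frozen and of fixed size. Everything specific to the data can be placed in the deep block.

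### 3.3 Do Richer Heads Help?

Say that a class $\mathcal H$ of positive densities on $\mathbb R$ has **order** $M$ if $\{g\ge tg'\}$ is, up to a null set, a union of at most $M$ intervals for all $g,g'\in\mathcal H$ and $t>0$.

Mixtures of $J$ Gaussians have order $2J$. Indeed, a nontrivial linear combination of $r$ Gaussian densities with distinct variances has at most $2(r-1)$ zeros (Kalai et al., 2010). Perturbing the variances gives the same bound on sign changes in general.

> **Theorem 4.** There is an absolute constant $C$ with the following property. Let the deep block take its next-token densities from a class of order $M$.
>
> (a) If $\log K\ge CD\log(MD)$, every such model has average loss $\gtrsim\log K/D$ on the list of Theorem 1(b).
>
> (b) If $\log(1+s)\ge C\log(MD)$, every such model has loss $\gtrsim\log(1+s)$ on some member of $\mathcal S_D(B,\sigma_L)$.

*Proof.* See Appendices B and C. $\square$

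In these regimes a single Gaussian head is within a constant factor of the richer head, in the worst case.

## 4 Related Work

**Universality of Normalizing Flows.** Teshima et al. (2020) and Koehler et al. (2021) prove universality of affine couplings in the weak and Wasserstein senses. Draxler et al. (2024) treat well-conditioned couplings under a loss-based criterion, and Iske and Schönlieb (2026) treat general bi-Lipschitz flows in $L^1$. Lyu et al. (2022) study flows whose layers depend on a parameter. Proposition 1 of Gu et al. (2025) asserts universality of three autoregressive blocks, and we do not use it. In all these results the whole flow may depend on the target.

**Continuous Autoregressive Models.** Zhang et al. (2025) embed words as Gaussians and model the embeddings with mixture heads, with up to one component per word. Our encoder also uses Gaussian codewords, but it spreads each symbol over many tokens so that one Gaussian suffices.

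**Coding and Approximation Tools.** Several ingredients come from earlier work.

- The candidate list is that of minimal random coding (Havasi et al., 2019).
- The two regimes of the random code are soft covering (Wyner, 1975) and reliable decoding (Shannon, 1948).
- Our bit encoder is in the spirit of posterior matching (Shayevitz and Feder, 2011). Its schedule resembles the nonuniform grids of delta–gamma hedging (Gobet and Makhlouf, 2012).
- Approximation by box exchanges goes back to Lax (1971). Storing a cell index in another coordinate is the device of Koehler et al. (2021).
- The hard list uses polynomial hashing (Wegman and Carter, 1981).

## 5 Conclusion and Limitation

We have determined the minimax rate of the likelihood loss of a shared tokenizer under a Gaussian language model, both for $K\ge4$ conditions and for bounded noisy latents. Five shallow blocks attain the rate, and further blocks do not improve it.

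The results have limitations. The codebook has size exponential in the radius of the family, or in that of a patch in Corollary 3. The blocks can be badly conditioned, and we do not bound the computation in the deep block. The constants are large, and we ran no experiments. The lower bounds are worst-case and do not show that natural images are hard. We have not determined the rates for $K=2$ and $K=3$.

# Appendix

## A Derivation of the Upper Bound

We call the $d$-th term of (1) the *cost* of token $d$. Let $H_k$ be the orthonormal Hermite polynomials, and let $\|\cdot\|_r$ be the norm of $L^r(\gamma)$. We use hypercontractivity (Nelson, 1973),
$$\Big\|\sum_kc_kH_k\Big\|_4^2\le\sum_k3^kc_k^2,$$
and Mehler's formula: for $0<a<1$,
$$\mathcal K_a(\zeta,z):=\frac{\mathcal N(z;a\zeta,1-a^2)}{\gamma(z)}=\sum_{k\ge0}a^kH_k(\zeta)H_k(z).$$

### A.1 Nearly Gaussian Tokens

**Lemma 1.** If $p=\gamma\,(1+\xi_1H_1+\xi_2H_2+\varrho)$ is a density on $\mathbb R$, then $\mathrm{NG}(p)\lesssim\xi_1^6+|\xi_2|^3+\|\varrho\|_4^2$.

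*Proof.* Put $\eta=|\xi_1|+|\xi_2|^{1/2}$. If $\eta$ exceeds a small absolute constant, then $\mathrm{KL}(p\|\gamma)\le\|p/\gamma-1\|_2^2\lesssim\eta^6+\|\varrho\|_4^2$.

Otherwise take $g=\mathcal N(\xi_1,1+\beta)$ with $\beta=\sqrt2\xi_2-\xi_1^2$. Near the origin the map $(\mu,\beta)\mapsto\mathcal N(\mu,1+\beta)/\gamma$ is smooth into $L^4(\gamma)$, with expansion
$$1+\mu H_1+\tfrac1{\sqrt2}(\mu^2+\beta)H_2+O(|\mu|^3+|\mu\beta|+\beta^2).$$
So $\|(p-g)/\gamma\|_4\lesssim\eta^3+\|\varrho\|_4$. Also $\|\gamma/g\|_2\lesssim1$. The claim follows from
$$\mathrm{KL}(p\|g)\le\int(p-g)^2/g\le\|(p-g)/\gamma\|_4^2\,\|\gamma/g\|_2.\qquad\square$$

**Lemma 2.** Let $w$ be a probability vector and $\omega_i=\min(w_i,1-w_i)$. Let $p=\sum_iw_i\,\mathcal N(a\zeta_i,1-a^2)$, with independent standard Gaussians $\zeta_i$. Then
$$\mathbb E\,\mathrm{NG}(p)\le\sum_iw_i\log\Big(1+\frac{2\omega_i}{1-a^2}\Big).\tag{2}$$
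If $a\le1/4$, then also
$$\mathbb E\,\mathrm{NG}(p)\lesssim a^6\sum_iw_i\omega_i.\tag{3}$$

*Proof.* **Case 1: all $w_i\le1/2$.** Here $\omega_i=w_i$. Draw $z$ from component $i$. Then $\mathbb E\,\mathcal K_a(\zeta_i,z)=1/(1-a^2)$, while $\mathbb E\,\mathcal K_a(\zeta_j,z)=1$ for $j\ne i$. Jensen's inequality gives $\mathbb E\,\mathrm{KL}(p\|\gamma)\le\sum_iw_i\log(1+w_i/(1-a^2))$, which implies (2).

The Hermite coefficients of $p/\gamma$ are $\xi_k=a^k\sum_iw_iH_k(\zeta_i)$. Put $S=\sum_iw_i^2\le1$. Independence gives $\mathbb E\xi_k^2=a^{2k}S$ for $k\ge1$, as well as $\mathbb E\xi_1^6=15a^6S^3$ and $\mathbb E\xi_2^4\lesssim a^8S^2$. Since $\sum_{k\ge3}(3a^2)^k\lesssim a^6$, Lemma 1 and hypercontractivity give (3).

**Case 2: $w_1>1/2$.** The functional $\mathrm{NG}$ is affine invariant. We may therefore take the components to be $\mathcal N(t_i,1)$, where $t_1=0$ and every other $t_i$ is a centered Gaussian of variance $2a^2/(1-a^2)$. The mixture has entropy at least that of $\gamma$ and variance at most $1+\sum_iw_it_i^2$. Hence $\mathrm{NG}(p)\le\frac12\log(1+\sum_iw_it_i^2)$. By Jensen's inequality, its mean is at most the $i=1$ term of (2).

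Now $\xi_k=\sum_iw_it_i^k/\sqrt{k!}$. Lemma 1, hypercontractivity and Jensen's inequality give $\mathrm{NG}(p)\lesssim\sum_iw_it_i^6e^{3t_i^2}$. For $a\le1/4$ the variance of $t_i$ is at most $2/15<1/6$. So the mean is $\lesssim a^6(1-w_1)\le2a^6w_1\omega_1$. $\square$

### A.2 Sending a Nearly Fair Bit

The **closing schedule** of length $l\ge0$ uses the amplitudes $a_l,\dots,a_1$, in this order, where $a_i^2=\min(1/16,32/i)$. Put $\Pi_i=\prod_{i<j\le l}(1-a_j^2/8)$. Since $1-4/j\le(1-1/j)^4$, we have $\Pi_i\lesssim((i+1)/(l+1))^4$. Therefore
$$\Pi_0+\sum_{i=1}^la_i^6\,\Pi_i\lesssim(l+1)^{-2}.\tag{4}$$

**Lemma 3.** For each $m\ge1$ there is a random encoding of a bit $b\in\{\pm1\}$ by $m$ tokens with three properties. The tokens determine $b$. If $b$ is fair, they are standard Gaussian. If $b$ has any mean $\delta\in[-1,1]$, their total cost is $\lesssim\delta^2/m^2$.

*Proof.* Let $\theta$ be the current posterior mean of $b$ under the fair prior, and write $\mathbb E_0$ for expectation under that prior. Use the closing schedule for the first $m-1$ tokens. At amplitude $a$, draw the token from
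$$\gamma(z)\big(1+(b-\theta)a\bar z\big),$$
where $\bar z$ is $z$ clipped to $[-1/(4a),1/(4a)]$. Under the fair prior the token has law $\gamma$. With $t=a\bar z$, the new posterior mean is $\theta'=\theta+(1-\theta^2)t$, and
$$\sqrt{\frac{1-\theta'^2}{1-\theta^2}}=\sqrt{(1-\theta t)^2-t^2}\le1-\theta t-\tfrac25t^2.$$
Since $\mathbb E_0\bar z^2\ge1/2$, each token multiplies $\mathbb E_0\sqrt{1-\theta^2}$ by at most $1-a^2/8$.

Under the prior of mean $\delta$, the tokens so far have density $1+\delta\theta$ relative to $\gamma$. So the next token has density $\gamma(1+\lambda\bar z)$, where
$$\lambda=\frac{a\delta(1-\theta^2)}{1+\delta\theta},\qquad|\lambda|\le2a.$$
Because $|z-\bar z|\le16a^2|z|^3$, Lemma 1 bounds the $\mathrm{NG}$ of this density by $O(\lambda^2a^4)$. The cost of the token is therefore
$$\lesssim a^4\,\mathbb E_0[(1+\delta\theta)\lambda^2]\le2\delta^2a^6\,\mathbb E_0\sqrt{1-\theta^2}.$$

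For the last token, split $\mathbb R$ into two half-lines of $\gamma$-masses $(1\pm\theta)/2$. Draw from $\gamma$ conditioned on the half-line that corresponds to $b$. Using $\gamma$ as the head costs $\mathbb E_0[F(b)-F(\theta)]$, where $F(\theta)=(1+\delta\theta)\log(1+\delta\theta)$. We have $F''\le2\delta^2(1-\theta^2)^{-3/2}$, so $F+2\delta^2\sqrt{1-\theta^2}$ is concave. This cost is thus at most $2\delta^2\,\mathbb E_0\sqrt{1-\theta^2}$. Summing with (4) finishes the proof. $\square$

### A.3 A Random Encoder for All Priors

Let $\mathcal Y$ be finite, with a positive reference prior $\pi$. An *encoder* is a family of densities $r(u|y)$ on $\mathbb R^D$. For a prior $w$, put $P_w=\sum_yw_yr(\cdot|y)$, write $w(\cdot|u)$ for the posterior, and set
$$\mathrm{Cost}(w)=\mathrm{NG}(P_w)+\mathbb E_{P_w}\mathrm{KL}\big(w(\cdot|u)\,\|\,\pi(\cdot|u)\big).$$
We call the second summand the *decoding term*. The encoder is *admissible* if $P_\pi>0$ and $\mathrm{KL}(r(\cdot|y)\|\gamma)<\infty$ for all $y$.

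**Lemma 4.** For every $\pi$ and $R\ge0$ there is an admissible encoder with $\mathrm{Cost}(w)\lesssim\psi((1+R)/D)$ for all $w$ such that $\sum_yw_y^2/\pi_y\le e^R$.

*Proof.* Let $N=\lceil2e^R\rceil$. Put $J=\lceil2\log_2D\rceil$ if $D$ exceeds a large absolute constant, and $J=0$ otherwise. In both cases $2^{-J}\lesssim D^{-2}\le\psi((1+R)/D)$. Write $\ell=w/\pi$. Under $\pi$ it has mean $1$ and variance at most $e^R$.

**Step 1: Send a list.** Put $y$ at a uniform position in a list of length $2^JN$, and fill the other positions independently from $\pi$. A *codebook* is an $N\times D$ array $\zeta$ of independent standard Gaussians. Fix a Borel map on $\mathbb R$ that sends $\gamma$ to the law of an i.i.d. $\pi$-list together with an independent codebook. Draw $u_1$ from $\gamma$ conditioned on this map returning our list.

Then $u_1$ determines the list and a codebook, and the codebook is independent of the list and the position. Under $w$, the density of $u_1$ relative to $\gamma$ is the average of $\ell$ over the list. The cost is at most the variance of this average under $\gamma$, which is at most $2^{-J}$. The posterior on positions is proportional to $\ell$.

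**Step 2: Shorten the list.** For $i=J,\dots,1$, the true position is known to lie in a sublist of length $n=2^iN$. Reveal which half contains it, using Lemma 3 with $m_i=\lceil2^{-i/3}D/20\rceil$ tokens.

Let $S_\pm$ be the sums of $\ell$ over the two halves. The bit has conditional mean $\delta=(S_+-S_-)/(S_++S_-)$, and the sublist has density $(S_++S_-)/n$ relative to $\pi^{\otimes n}$. Since
$$\frac{(S_+-S_-)^2}{S_++S_-}\le2\big(\sqrt{S_+}-\sqrt{S_-}\big)^2\le4\sum_\pm\frac{(S_\pm-n/2)^2}{n/2},$$
we get $\mathbb E\delta^2\le8e^R/n\lesssim2^{-i}$. The step costs $\lesssim\sum_i2^{-i}m_i^{-2}\lesssim D^{-2}$. It leaves $m\ge D/2$ tokens.

**Step 3: Send the position.** Let $\iota\in[N]$ be the position in the final sublist. Draw each remaining token from $\mathcal N(a_d\zeta_{\iota d},1-a_d^2)$, with deterministic amplitudes chosen in Step 4.

The encoder is admissible. Under $\pi$ the tokens of Steps 1 and 2 are standard Gaussian, and given $y$ their density relative to $\gamma$ is bounded. Each later token has positive density and finite expected divergence from $\gamma$.

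Let $\hat w$ be the current posterior on $[N]$. Put $O=(1-\hat w_\iota)/\hat w_\iota$ and $\omega=\min(\hat w_\iota,1-\hat w_\iota)\le\min(O,1/O)$. Before token $d$, the posterior does not involve column $d$ of the codebook. Lemma 2 therefore applies. It bounds the cost of the token by $\mathbb E\log(1+2\omega/(1-a_d^2))$, and by a constant times $a_d^6\,\mathbb E\omega$ if $a_d\le1/4$.

After a token $z$ of amplitude $a$, the odds become
$$O'=\frac{\sum_{i\ne\iota}\hat w_i\,\mathcal K_a(\zeta_{id},z)}{\hat w_\iota\,\mathcal K_a(\zeta_{\iota d},z)}.$$
Condition on the list, on $\iota$, and on the earlier columns and tokens other than $u_1$. Given also $(\zeta_{\iota d},z)$, each kernel in the numerator has mean $1$. Jensen's inequality and a Gaussian integral give
$$\mathbb E\sqrt{O'}\le\sqrt O\ \mathbb E\,\mathcal K_a(\zeta_{\iota d},z)^{-1/2}=\sqrt O\,\frac{(1-a^2)^{1/4}}{(1-a^2/4)^{1/2}}\le(1-a^2)^{1/8}\sqrt O.\tag{5}$$
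Initially $\mathbb E\sqrt O\le\sqrt N$. Both facts also hold for the odds $O^\pi$ computed under $\pi$, whose posterior on $[N]$ starts out uniform. Given $u$, the position determines the symbol. So the decoding term is at most the final value of $\mathbb E\log(1+O^\pi)\le\mathbb E\sqrt{O^\pi}$.

**Step 4: Choose the amplitudes.** Put $\rho=(\log N)/m\asymp(1+R)/D$.

Suppose $\rho\le1/128$. Use $a^2=8\rho$ for $\lceil m/2\rceil$ tokens. Apply (5) with the increasing concave function $\Psi(t)=t/(1+t)$. Each token lowers $\mathbb E\Psi(\sqrt O)$ by at least
$$\frac{a^2}8\,\mathbb E\frac{\sqrt O}{(1+\sqrt O)^2}\ge\frac{a^2}{32}\,\mathbb E\omega .$$
Since $0\le\Psi\le1$, these tokens cost $\lesssim a^4\lesssim\rho^2$ in total. After them, $\mathbb E\sqrt O$ and $\mathbb E\sqrt{O^\pi}$ are at most $1$. Use the closing schedule for the other tokens. By (4), (5) and $\omega\le\sqrt O$, their cost plus the decoding term is $\lesssim m^{-2}\lesssim\rho^2$.

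Suppose $\rho>1/128$. Use $1-a^2=e^{-4\rho}$ throughout, so that the factor in (5) is $e^{-\rho/2}$. The decoding term is at most $1\lesssim\rho$. Fix $i\in\mathbb Z$ and consider the first visit of $O$ to $[e^{i\rho},e^{(i+1)\rho})$. By (5) and Markov's inequality, $O$ is in this interval $t\ge1$ steps later with probability at most $e^{-(t-1)\rho/2}$. The expected number of visits is thus $\lesssim1$, and the total cost is
$$\lesssim\sum_{i\in\mathbb Z}\log\big(1+2e^{(5-|i|)\rho}\big)\lesssim\rho.\qquad\square$$

### A.4 From a Random Encoder to Five Blocks

Let $(C_y)_{y\in\mathcal Y}$ be a partition of $\mathbb R^D$ into the cells of a dyadic grid on a cube, together with the complement of that cube. For a density $p$, put $w^p_y=p(C_y)$ and $\bar p=\sum_yw^p_y\,\gamma(\cdot\mid C_y)$.

**Lemma 5.** For every regular $\mathcal P$ and every admissible encoder,
$$\Delta_5(\mathcal P)\le\Xi:=\sup_{p\in\mathcal P}\big[\mathrm{KL}(p\|\bar p)+\mathrm{Cost}(w^p)\big].$$

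*Proof.* Assume $\Xi<\infty$ and fix $\varepsilon>0$. For $x\in C_y$, put $r(u|x)=r(u|y)$ and $k(x|u)=\pi(y|u)\gamma(x)/\gamma(C_y)$. Define
$$\mathcal L(p,q)=\mathrm{KL}\big(p(x)r(u|x)\,\|\,q(u)k(x|u)\big).$$
The chain rule gives $\inf_q\mathcal L(p,q)\le\Xi$.

**Step 1: Reduce to finitely many smooth deep blocks.** Take a nearly optimal $q$, and reset its head to $\gamma$ wherever $|\mu_d|$ or $|\log\sigma_d|$ exceeds a threshold. Since $\mathrm{KL}(P_{w^p}\|\gamma)<\infty$, the added cost vanishes as the threshold grows. Then approximate the coefficients by smooth ones, boundedly and almost everywhere. Dominated convergence applies because $P_{w^p}$ has finite second moment.

For such a $q$, the function $\mathcal L(p,q)$ equals $\mathrm{KL}(p\|\gamma)$ plus a linear function of $w^p$ with finite coefficients. By the envelope condition it is $L^1$-continuous on $\mathcal P$. Compactness gives finitely many such $q$, one of which satisfies $\mathcal L(p,q)\le\Xi+\varepsilon$ for each $p$. Below, $q$ is that model.

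**Step 2: Exchange boxes.** Take a large cube $Q=[-L,L)^D$ and a dyadic grid on it that refines the cells. Its cubes $X_i$ have volume $v$. Put
$$r_{ij}=\int_{X_j}r(u|x)\,du\quad(x\in X_i),\qquad k_{ij}=\frac1v\int_{X_j}k(X_i|u)\,du.$$
These two numbers are either both zero or both positive. We have $k_j:=\sum_ik_{ij}\in(0,1]$ and $r_i:=\sum_jr_{ij}\in[1-\eta,1]$, where $\eta\to0$ as $L\to\infty$, independently of the grid.

Cut every grid cube into $n$ equal slabs. On the source side, cut each slab of $X_i$ into slices of relative widths $r_{ij}/r_i$. On the target side, cut each slab of $X_j$ into slices of relative widths $k_{ij}/k_j$. Let $F$ match the $n$ source slices of type $(i,j)$ with the $n$ target slices of that type, by affine maps with positive diagonal linear part. Let $F$ be the identity outside $Q$. Then $F$ is a tokenizer.

Put $a_{ij}=p(X_i)r_{ij}$ and $b_{ij}=\int_{X_j}q(u)k(X_i|u)\,du$. The following hold uniformly on $\mathcal P$.

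- As the mesh tends to zero, the model density $q(F(x))\det F'(x)$ on slices of type $(i,j)$ is at least $(1-o(1))\,b_{ij}r_i/(vr_{ij})$. This is because $q$ is continuous and positive.
- As the mesh tends to zero, $\sum_ip(X_i)\log(p(X_i)/v)\to\int_Qp\log p$, by Dini's theorem.
- For a fixed grid, the $p$-mass of type $(i,j)$ tends to $a_{ij}/r_i$ as $n\to\infty$. Uniformity here follows from $L^1$-compactness.

Up to an arbitrarily small error, the contribution of $Q$ to $\mathrm{KL}(F_\#p\|q)$ is therefore at most
$$\sum_{ij}\frac{a_{ij}}{r_i}\log\frac{a_{ij}}{r_ib_{ij}}\le\frac{\Xi+\varepsilon}{1-\eta}+\Big(1-\sum_{ij}b_{ij}\Big)-\log(1-\eta).$$
For the inequality, note that the terms $a_{ij}\log(a_{ij}/b_{ij})-a_{ij}+b_{ij}$ are nonnegative, and their sum is at most $\mathcal L(p,q)$ by data processing.

As $L\to\infty$ we have $\sum_{ij}b_{ij}\to1$. The contribution from outside $Q$ is at most $\int_{Q^c}\bar e\,(\log^+\bar e+|\log q|)$, which tends to $0$. Choose $L$, then the mesh, then $n$. We obtain one $F$ with loss at most $\Xi+2\varepsilon$ on all of $\mathcal P$.

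**Step 3: Realize the exchange.** Write $x=(x_1,x')$ and $Q=[-L,L)\times Q'$. Partition $Q'$ into finitely many boxes, called *columns*, so that the projection of every source or target box is a union of columns. Let $c(x')\ge1$ be the column number, with $c=0$ outside $Q'$. Number the matched pairs of boxes by $b\ge1$, and write $F=(F_{b,1},F_b')$ on source box $b$. Let $e_2$ be the unit vector of coordinate $2$. For $M>8L$, apply the following blocks. Each one is the identity when its test fails.

1. Add $Mc(x')$ to $x_1$.
2. If $x_1\in Mc+[-L,L)$ for a column $c$, then $x_1-Mc$ and $c$ identify a source box $b$. Add $Mb\,e_2$ to $x'$.
3. If $x^\circ=x'-Mb\,e_2$ lies in the projection of source box $b$ for some $b$, replace $x_1$ by $F_{b,1}(x_1-Mc(x^\circ))+Mc(F_b'(x^\circ))$.
4. If $x_1\in Mc+[-L,L)$ for a column $c$, then $x_1-Mc$ and $c$ identify a target box $b$. Replace $x'$ by $F_b'(x'-Mb\,e_2)$.
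5. Subtract $Mc(x')$ from $x_1$.

Blocks 1, 3 and 5 are affine blocks in reversed order. Blocks 2 and 4, like the deep block, are in forward order. The composition $f_M$ equals $F$ on $\{|x|_\infty\le M/4\}$.

All shifts are $O(M)$, and all scales lie in a fixed finite set. So outside that region $|f_M(x)|\le C|x|$ and $|\log\det f_M'|\le C$, with $C$ independent of $M$. By the envelope condition, the loss of $f_M$ tends to that of $F$ uniformly on $\mathcal P$.

Finally fix $M$, and mollify the shifts and log-scales. They are bounded and locally constant away from finitely many hyperplanes. For almost every $x$, the output and the Jacobian are unchanged once the mollification radius is small enough. Dominated convergence against $\bar e\,(1+|x|^2)$ gives a smooth flow with loss at most $\Xi+3\varepsilon$ on $\mathcal P$. $\square$

## B Derivation of the Lower Bounds

Let $d_H^2(p,g)=\int(\sqrt p-\sqrt g)^2$. It is at most $\mathrm{KL}(p\|g)$, and $d_H$ dominates total variation. Put $\kappa=1/800$.

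### B.1 A Speed Limit for Posteriors

**Lemma 6.** Let $Q_0,Q_1$ be densities on $\mathbb R^D$, and put $Q_\theta=\theta Q_1+(1-\theta)Q_0$. For $u\sim Q_{1/2}$, let $w_d$ be the posterior weight of $Q_1$ given $u_{\le d}$. Let $E_m$ be the event that
$$w_d\in[\kappa,1-\kappa]\quad\text{and}\quad w_{d'}\notin[\kappa/2,1-\kappa/2]\quad\text{for some }d<d'\le d+m.$$
Then, for every integer $m\ge1$,
$$\mathbb P(E_m)\lesssim m^2\sum_{\theta\in\{0,1/3,1/2,1\}}\mathrm{NG}(Q_\theta).$$

*Proof.* Fix a Gaussian language model for each of the four laws, and let $\ell$ be the sum of their losses.

**Step 1: One token.** Fix a past with $w=w_{d-1}\in[\kappa/2,1-\kappa/2]$. The four next-token densities are $p_0$, $p_1$, and their mixtures with weights $w$ and $\tilde w=w/(2-w)$ on $p_1$. Note that $w-\tilde w\gtrsim1$. Let $g_0,g_1,g,\tilde g$ be the four heads, and let $\varepsilon^2$ be the sum of the four conditional KL divergences. We claim that
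$$\mathbb E\big[|w_d-w|^6\mid u_{<d}\big]\lesssim\varepsilon^2.\tag{6}$$

We may assume that $\varepsilon$ is below a small constant and, after an affine change, that $g=\gamma$. Let $\varphi$ and $\tilde\varphi$ be the mixtures of $g_0,g_1$ with weights $w$ and $\tilde w$. By convexity and the triangle inequality, $d_H(\varphi,g)$ and $d_H(\tilde\varphi,\tilde g)$ are at most $2\varepsilon$.

It follows that $g_i(I)\le(2/\kappa)(\gamma(I)+2\varepsilon)$ for every set $I$. So $g_i$ gives mass below $1/4$ to every short interval and to the complement of a fixed long interval. The means and log-variances of $g_0$ and $g_1$ are therefore bounded, and then so are those of $\tilde g$. All these laws have bounded eighth moments. By Cauchy–Schwarz, the first four moments of $\varphi$ and $\tilde\varphi$ are within $O(\varepsilon)$ of those of $g$ and $\tilde g$. Hence their third and fourth cumulants are $O(\varepsilon)$.

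Let $\alpha$ and $\beta$ be the differences in mean and in variance between $g_1$ and $g_0$. The cumulant generating function of $\varphi$ is a quadratic plus $\log(1-w+we^{\alpha t+\beta t^2/2})$. Its third and fourth cumulants are
$$w(1-w)\big[3\alpha\beta+(1-2w)\alpha^3\big]\qquad\text{and}\qquad w(1-w)\big[3\beta^2+O(\alpha^2|\beta|+\alpha^4)\big].$$
Comparing the third cumulants at $w$ and $\tilde w$ gives $|\alpha|^3\lesssim\varepsilon$ and $|\alpha\beta|\lesssim\varepsilon$. The fourth cumulant then gives $\beta^2\lesssim\varepsilon$. Since
$$|wg_1/\varphi-w|\le|\log(g_1/g_0)|\lesssim(|\alpha|+|\beta|)(1+z^2),$$
we obtain $\int\varphi\,|wg_1/\varphi-w|^6\lesssim\varepsilon^2$.

It remains to pass from the heads to the true densities. The function $\Phi(\xi)=|\xi|\,\big|\xi_1^2/|\xi|^2-w\big|^3$ on $\mathbb R^2$ is Lipschitz with an absolute constant. The integral just bounded is $\int\Phi(\sqrt{wg_1},\sqrt{(1-w)g_0})^2$. The left side of (6) is the same integral with $p_i$ in place of $g_i$. The two arguments differ by at most $\varepsilon$ in $L^2$, which proves (6).

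**Step 2: Many tokens.** Let $X$ be the martingale with increments
$$\Delta X_d=(w_d-w_{d-1})\,\mathbf 1\{w_{d-1}\in[\kappa/2,1-\kappa/2]\}.$$
On the event in this indicator, the density of $u_{<d}$ under $Q_{1/2}$ is at most a constant times its density under each of the four laws. So (6) gives $\sum_d\mathbb E|\Delta X_d|^6\lesssim\ell$.

On $E_m$, take $d'$ to be the first exit after $d$. Then $|X_{d'}-X_d|\ge\kappa/2$. Divide time into consecutive blocks of length at most $m$, all but the last of length exactly $m$. In some block, $X$ moves by at least $\kappa/6$ from its starting value. By Burkholder's inequality (1973), the sixth moment of the largest displacement in a block is
$$\lesssim\mathbb E\Big(\sum_{d\in\text{block}}|\Delta X_d|^2\Big)^3\le m^2\sum_{d\in\text{block}}\mathbb E|\Delta X_d|^6.$$
Markov's inequality and a sum over the blocks finish the proof. $\square$

### B.2 The Hard List

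**Lemma 7.** There are absolute constants $n_0$ and $C$ with the following property. Let $n\ge n_0$ and $N=2^n$. Let $\nu_y$ be $N$ densities on $\mathbb R^D$ with $\int\sqrt{\nu_y\nu_{y'}}\le1/N$ for $y\ne y'$. Then there is a list of at most $N^4$ mixtures of the $\nu_y$ on which:

(a) every deep–shallow model has average loss $\gtrsim\psi(n/D)$;

(b) every model with heads of order $M$ has average loss $\gtrsim n/D$, provided $n\ge CD\log(MD)$.

*Proof.* **Step 1: The list.** Index the $\nu_y$ by the field $\mathbb F$ with $N$ elements. Fix additive subgroups $V_0\subset\dots\subset V_n$ with $|V_i|=2^i$. For a polynomial $h$ over $\mathbb F$ of degree at most $2$ and a set $U\subset\mathbb F$, put $\nu_{h,U}=|U|^{-1}\sum_{v\in U}\nu_{h(v)}$. The list consists of the $2nN^3\le N^4$ densities
$$\theta\,\nu_{h,V_{i-1}}+(1-\theta)\,\nu_{h,V_i\setminus V_{i-1}},\qquad1\le i\le n,\quad\theta\in\{1/3,1/2\}.$$

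Fix a model, and let $L_i$ be its average loss at level $i$. The list is closed under translating the argument of $h$. So for every coset $U$ of $V_i$ it contains $\nu_{h,U}$, and also the $1/3$-mixture of the two halves of $U$. Use a fixed representative of each coset to select the list entry. For uniform $h$, each of these two densities then has expected loss at most $2L_i$.

Put $P_y=f_\#\nu_y$, where $f$ is the tokenizer. The bound on overlaps is invariant under $f$. Draw $h$ and $v\in\mathbb F$ uniformly and independently, put $y_*=h(v)$, and draw $u\sim P_{y_*}$. The values of $h$ are three-wise independent, so
$$\text{given }(v,y_*,u),\text{ the values }h(v'),\ v'\ne v,\text{ are uniform and pairwise independent.}\tag{7}$$

**Step 2: Most levels pass quickly.** Let $p_y^d$ be the density of $u_{\le d}$ under $P_y$, with $p_y^0=1$. Put
$$G_d(t)=\frac1N\sum_y\min(1,p_y^d/t),\qquad\Gamma_d=G_d(p^d_{y_*}).$$
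Then $\Gamma_0=1$, and the overlap bound gives $\mathbb E\Gamma_D\le2/N$. For $i\ge0$, let $\tau_i$ be the first $d$ with $\Gamma_d<2^{-i}$, or $D+1$ if there is none. The $\tau_i$ are nondecreasing and lie in $[1,D+1]$.

Let $k_0$ be a large absolute constant, let $n_0=8k_0$, and let $k_0\le k\le n/8$. The sum of $\tau_{j+2k}-\tau_{j-k}$ over $k\le j\le n-3k$ is at most $3kD$. So at least $n/4$ of these $j$ satisfy
$$\mathbb E[\tau_{j+2k}-\tau_{j-k}]\le12kD/n.$$
It suffices to bound $L_{j-1}+L_j+L_{j+k}$ from below for each such $j$. Fix one, and put
$$\tau=\tau_{j-k},\quad\tau'=\tau_{j+2k},\quad A=v+V_j,\quad A'=v+V_{j+k},\quad Z_U^d=\sum_{v'\in U}p^d_{h(v')}.$$

**Step 3: Before $\tau$ and at $\tau'$.** Let $t_d$ be the largest $t>0$ with $G_d(t)\ge2^{k-j}$, or $0$ if there is none. Call $y$ *light* at time $d$ if $p_y^d\le t_d$. Then $y_*$ is light at every time $d<\tau$. Put
$$T_d=\frac1N\sum_y\min(p_y^d,t_d)\ge2^{k-j}t_d,$$
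and, for $d<D$,
$$\Lambda_U^d(I)=\sum_{v'\in U,\ h(v')\text{ light}}p^d_{h(v')}\,P_{h(v')}(u_{d+1}\in I\mid u_{\le d}).$$
Let $\delta=2^{-k/4}$. Call a time $d<D$ *good* if $T_d>0$ and the following hold.

- (i) $Z_U^d\ge|U|T_d/2$ when $U$ is $A$, $A'$, or one of the two cosets of $V_{j-1}$ in $A$.
- (ii) $Z_U^d\le200|U|T_d$ when $U$ is $A$ or $A'$.
- (iii) $\big|\Lambda_A^d(I)/|A|-\Lambda_{A'}^d(I)/|A'|\big|\le8\delta T_d$ for every interval $I$.

Goodness is determined by $(h,A,u_{\le d})$. We claim that the event
$$\mathcal E=\Big\{\tau'\le D,\quad\tau'-\tau\le\tfrac{1200kD}{n},\quad\tau-1\text{ is good},\quad Z_{A'}^{\tau'}\le(1+2^{-k/2})\,p_{y_*}^{\tau'}\Big\}$$
has probability at least $0.9$.

By Markov's inequality, the first two requirements fail with probabilities at most $2^{1-k}$ and $0.01$. Now condition on $(v,y_*,u)$ with $\tau'\le D$. This fixes $\tau$, $\tau'$ and all $t_d,T_d$.

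For the last requirement, the sum $\sum_{v'\in A'\setminus\{v\}}\min(1,p^{\tau'}_{h(v')}/p^{\tau'}_{y_*})$ has mean at most $|A'|\Gamma_{\tau'}<2^{-k}$. So it exceeds $2^{-k/2}$ with probability at most $2^{-k/2}$.

Next take $d=\tau-1$ and drop the index $d$. Let $\chi:\mathbb F\to[0,t]$ have mean at most $T$, and let $U$ be one of the sets in (i). Then $t\le2^{1-k}|U|T$. By (7) and Chebyshev's inequality, the average of $\chi\circ h$ over $U$ is within $\delta T$ of the mean of $\chi$, except with probability $O(2^{-k}/\delta^2)$. The single term $v'=v$ changes this average by at most $2^{1-k}T$.

Taking $\chi(y)=\min(p_y,t)$ gives (i). It also shows that the light terms of $Z_U$ sum to at most $2|U|T$.

For (iii), let $\bar\Lambda(I)$ be the mean of $\chi_I(y)=\mathbf 1\{y\text{ light}\}\,p_y\,P_y(u_{d+1}\in I\mid u_{\le d})$. This is an atomless measure of mass at most $T$. Choose $O(1/\delta)$ nested left half-lines, from $\emptyset$ to $\mathbb R$, whose successive $\bar\Lambda$-masses differ by at most $\delta T$. Apply the Chebyshev bound to each. By monotonicity, $\Lambda_U/|U|$ is then within $2\delta T$ of $\bar\Lambda$ on every left half-line. So (iii) fails with probability $O(2^{-k}/\delta^3)=O(2^{-k/4})$.

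For (ii), remove the conditioning and let $U$ be $A$ or $A'$. Let $S$ be the first time at which the light terms make up less than $1/100$ of $Z_U$. This is a stopping time for the filtration generated by $(h,U,u_{\le d})$. The fraction in question is the conditional probability that $y_*$ is light. Since $y_*$ is light before $\tau$, we get $\mathbb P(S<\tau)\le0.01$. When $S\ge\tau$, the bound on the light terms gives (ii).

The total failure probability is $0.03+O(2^{-k/4})$, which proves the claim.

**Step 4: The case $n\le2000k_0D$.** Take $k=k_0$ and condition on $(h,A)$. Then $u$ follows the even mixture of the token laws of the two halves of $A$. On $\mathcal E$, both halves have posterior weight at least $1/800$ at time $\tau-1$, by (i) and (ii). At time $\tau'$, one of them has weight at most $2^{-k/2}<\kappa/2$. Apply Lemma 6 with $m=1+\lfloor1200kD/n\rfloor$, and average over $(h,A)$. This gives
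$$L_{j-1}+L_j\gtrsim m^{-2}\gtrsim\psi(n/D).$$

**Step 5: The case $n>2000k_0D$.** Take $k=\lfloor n/(2000D)\rfloor$, so that $\tau=\tau'$ on $\mathcal E$. Let $a_d$ and $a_d'$ be the densities of $u_d$ given $(h,A,u_{<d})$ and given $(h,A',u_{<d})$. Let $g_d$ and $g_d'$ be the corresponding heads. Put
$$\ell=\sum_d\mathbb E\big[\mathrm{KL}(a_d\|g_d)+\mathrm{KL}(a_d'\|g_d')\big]\le2(L_j+L_{j+k}).$$
We must show $\ell\gtrsim k$, and may assume $\ell\le k$.

Define $\lambda\asymp k$ by $e^{3\lambda}=2^k/800$. On $\mathcal E$, at $d=\tau$,
$$\frac{a_d(u_d)}{a_d'(u_d)}=\frac{Z_A^d}{Z_{A'}^d}\cdot\frac{Z_{A'}^{d-1}}{Z_A^{d-1}}\ge\frac12\cdot\frac{2^k}{400}=e^{3\lambda}.$$
The integrand in $\mathrm{KL}(a\|g)=\int[a\log(a/g)-a+g]$ is nonnegative. Hence, for $x>1$,
$$a\big(|\log(a/g)|>x\big)\le\frac{\mathrm{KL}(a\|g)}{x-1}.\tag{8}$$
So, except with probability $O(\ell/k)$, we have $a_d\le e^\lambda g_d$ and $g_d'\le e^\lambda a_d'$ at $u_d$ for all $d$. On $\mathcal E$ this forces $u_\tau\in I_\tau$, where $I_d=\{g_d\ge e^\lambda g_d'\}$. Thus
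$$0.9\le O(\ell/k)+\sum_d\mathbb E\,\pi_d.\tag{9}$$
Here $\pi_d$ is the probability, given $(h,A,u_{<d})$, of the event that $d-1$ is good, $y_*$ is light at time $d-1$, $u_d\in I_d$, and $a_d(u_d)\le e^\lambda g_d(u_d)$.

*A bound for all heads.* The set $I_d$ is a union of at most $M$ intervals, with $M=2$ for Gaussians. If $d-1$ is good, then (i)–(iii) give
$$\pi_d\le\frac{\Lambda_A^{d-1}(I_d)}{Z_A^{d-1}}\le400\,\frac{\Lambda_{A'}^{d-1}(I_d)}{Z_{A'}^{d-1}}+16M\delta\le400\,a_d'(I_d)+16M\delta.$$
Since $g_d'(I_d)\le e^{-\lambda}$, applying (8) with $x=\lambda/2$ gives
$$\pi_d\lesssim\frac{\mathrm{KL}(a_d'\|g_d')}{k}+M2^{-k/6}.\tag{10}$$
Inserting (10) in (9) yields $1\lesssim\ell/k+DM2^{-k/6}$. This proves (b), whose hypothesis places us in the present case when $C$ is large.

*Removing the factor $D$ for Gaussian heads.* Put $\eta_d=d_H(g_d,g_d')$. Since $\nu_{h,A}\le2^k\nu_{h,A'}$, the chain rule gives $\sum_d\mathbb E\,\mathrm{KL}(a_d\|a_d')\le k\log2$. By the triangle inequality,
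$$\sum_d\mathbb E\eta_d^2\le3(\ell+k)\le6k.$$
So the expected number of steps with $\eta_d>1/k$ is at most $6k^3$. We use (10) only on these steps.

On the other steps, standardize so that $g_d=\gamma$. The mean and log-variance of $g_d'$ are then $O(\eta_d)$, so $\log(g_d/g_d')\le C_1\eta_d(1+z^2)$ for an absolute constant $C_1$. For large $k$, the Gaussian tail bound gives
$$\pi_d\le e^\lambda g_d(I_d)\lesssim\exp\Big(\lambda-\frac{\lambda}{2C_1\eta_d}\Big)\le\exp\Big(-\frac1{4C_1\eta_d}\Big)\lesssim\eta_d^4\le\frac{\eta_d^2}{k^2}.$$
Now (9) becomes $1\lesssim\ell/k+k^32^{-k/6}+1/k$. For $k\ge k_0$ this gives $\ell\gtrsim k\gtrsim n/D$, which completes (a). $\square$

## C Proofs of the Theorems

**Theorem 1(a).** Choose a positive density $\pi$ with $\int p^2/\pi\le e^{R(\mathcal P)+1}$ on $\mathcal P$. Consider the partitions of §A.4 with cube $[-i,i)^D$ and mesh $2^{-i}$. Along this sequence,
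$$\mathrm{KL}(p\|\bar p)=\mathrm{KL}(p\|\gamma)-\mathrm{KL}(\bar p\|\gamma)$$
decreases to $0$. It is continuous on the compact set $\mathcal P$, so the convergence is uniform by Dini's theorem. With $\pi_y=\pi(C_y)$, Cauchy–Schwarz gives $\sum_y(w_y^p)^2/\pi_y\le\int p^2/\pi$. Now apply Lemmas 4 and 5.

For a single density $p$, take instead $r(\cdot|y)=\gamma$ and a positive prior $\pi\ge(1-\varepsilon)w^p$. Then $\mathrm{Cost}(w^p)\le-\log(1-\varepsilon)$, so $\Delta_5(\{p\})=0$, as stated in §3.1. $\square$

**Theorem 1(b).** Put $n=\lfloor\frac14\log_2K\rfloor$. If $n\ge n_0$, apply Lemma 7(a) to the uniform densities on $2^n$ disjoint cubes.

Otherwise $\log K\lesssim1$. Take the uniform densities on two disjoint cubes, together with their mixtures of weights $1/3$ and $1/2$. Under any tokenizer, $w_0=1/2$ and $w_D\in\{0,1\}$. Lemma 6 with $m=D$ gives average loss $\gtrsim D^{-2}\gtrsim\psi(\log K/D)$. $\square$

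**Theorem 2.** The probability measures on a ball form a weakly compact set. By Scheffé's lemma, convolution with a Gaussian maps them continuously into $L^1$. The family $\mathcal S_D(B,\sigma_L)$ also has a bounded envelope with Gaussian tails, so it is regular.

For $\pi=\mathcal N(0,(\sigma_L^2+B^2)I)$ and $|z|^2\le DB^2$, a Gaussian integral gives
$$\int\frac{\mathcal N(z,\sigma_L^2I)^2}{\pi}\le\Big(\frac{1+s}{\sqrt{1+2s}}\Big)^D\exp\Big(\frac{Ds}{1+2s}\Big)\le(1+s)^{3D/2}.$$
By convexity, $R\le\frac32D\log(1+s)$. Since $s\ge1/D$ implies $1/D\lesssim\log(1+s)$, Theorem 1(a) gives the upper bound.

For the lower bound, put $n=\lfloor\frac D{32}\log_2(1+s)\rfloor$ and $t=2(1+s)^{1/4}$. By volume, a maximal $(B\sqrt D/t)$-separated subset of the ball has at least $t^D\ge2^n$ points. The Gaussians of covariance $\sigma_L^2I$ centered at these points satisfy
$$\int\sqrt{\nu_y\nu_{y'}}\le\exp\Big(-\frac{Ds}{32\sqrt{1+s}}\Big)\le2^{-n},$$
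because $\log(1+s)\le s/\sqrt{1+s}$. All their mixtures lie in $\mathcal S_D(B,\sigma_L)$. If $n\ge n_0$, Lemma 7(a) gives the claim.

If $n<n_0$, then $\log(1+s)\lesssim1/D$. Take the two Gaussians centered at $\pm z$ with $|z|=B\sqrt D$. Under either one, the final log-odds are Gaussian with variance $4Ds\ge4$, whatever the tokenizer. So $w_D\notin[\kappa/2,1-\kappa/2]$ with probability $\gtrsim1$. Lemma 6 with $m=D$ gives $\Delta\gtrsim D^{-2}\gtrsim\psi(\log(1+s))$. $\square$

**Theorem 4.** Use the values of $n$ and the densities $\nu_y$ from the two preceding proofs. For large $C$, each hypothesis of Theorem 4 implies $n\ge n_0$ and the hypothesis of Lemma 7(b). That lemma gives both claims. $\square$
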